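\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\baru}{\bar u}
\newcommand{\bary}{\bar y}
\newcommand{\Rz}{\mathcal{R}_{0-1}}
\newcommand{\Rl}{\mathcal{R}_{\log}}
\newcommand{\hRl}{\widehat{\mathcal{R}}_{\log}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Agnostic Learnability of Halfspaces via Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

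\begin{document}
\maketitle

\begin{abstract}
We ask how much adversarial label noise a neural network tolerates when it is trained in the ordinary way. For well-behaved distributions, \citet{fcg} proved that SGD on a two-layer network reaches misclassification risk $\widetilde O(\sqrt{\opt})$, where $\opt$ is the risk of the best halfspace, and \citet{ji} asked whether a network of reasonable width can reach $O(\opt)$. We show that it can. For a two-layer $\tanh$ network of any width with a fixed output layer, plain gradient descent on the logistic loss, run for $t$ steps on $n$ samples in $\R^d$, has risk $O(\opt)+\widetilde O(d/n)+O(t^{-1/3})$. This holds at every iterate, with no regularization, projection, early stopping or knowledge of $\opt$, and the sample size is optimal up to logarithms. Two lower bounds show what the result depends on. The features must be learned: under the Gaussian, logistic regression on polynomially many fixed features cannot guarantee $o(\opt\sqrt{\ln(1/\opt)})$. And the distribution must be restricted: unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner that outputs a ReLU network of depth $d^{o(1)}$ and arbitrary polynomial width beats random guessing by an inverse polynomial on all distributions with $\opt\le d^{-1+\gamma}$, for any fixed $\gamma>0$. The exponent $-1$ is optimal.
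\end{abstract}

\section{Introduction}

Let $P$ be an unknown distribution on $\R^d\times\{-1,+1\}$, and let $\baru$ be a unit vector whose halfspace $\sign\ip{\baru}{x}$ has the smallest zero-one risk, $\opt$, among homogeneous halfspaces. An agnostic learner sees samples from $P$ and must return a classifier whose risk is comparable to $\opt$. When the marginal $P_x$ is well-behaved, for instance isotropic and log-concave, risk $O(\opt)+\epsilon$ is achievable in polynomial time \citep{abl,dktz}. The algorithms that achieve it were designed for the purpose. They restrict attention to a thin band around the current decision boundary, and they set the width of the band by a schedule or from a guess of $\opt$.

General-purpose methods have weaker guarantees. Logistic regression attains $\widetilde O(\sqrt{\opt})$ \citep{fcgsoft}, and \citet{ji} showed that this is tight. For two-layer networks, \citet{fcg} proved the same $\widetilde O(\sqrt{\opt})$ bound at every width, while \citet{jlt} reached the Bayes risk at a width that can be exponential. \citet{ji} closed their paper by asking whether a network of reasonable width can always reach $O(\opt)$. We prove three results on this question. The second is the main one.

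\paragraph{An $\Omega(\opt\sqrt{\ln(1/\opt)})$ lower bound for fixed features.}
A wide network is often analyzed through its linearization at initialization. In Section~\ref{sec:fixed} we show that a linearized model of polynomial size cannot give $O(\opt)$, even under the standard Gaussian. For any space of functions of polynomial dimension, we construct two noisy halfspaces that induce exactly the same logistic risk on the whole space, although no classifier is accurate for both.

\paragraph{An $O(\opt)$ upper bound for gradient descent.}
In Section~\ref{sec:gd} we answer the question positively for bounded activations such as $\tanh$. We train the first layer of a two-layer network by gradient descent on the empirical logistic risk. For every width, every bounded initialization and every $t$, the $t$-th iterate has risk
\[
O(\opt)+\widetilde O(d/n)+O(t^{-1/3}).
\]
The labels may even be corrupted by an adversary who has seen the whole sample. The reason is that a saturating unit only receives gradient from a band around its own hyperplane, and this band shrinks as the weights grow. Gradient descent thus performs the localization that earlier algorithms impose by hand. For comparison, under sub-exponential marginals the two-phase algorithm of \citet{ji} has risk $O(\opt\ln(1/\opt)+\epsilon)$ with $\widetilde O(d/\epsilon^2)$ samples, whereas we obtain $O(\opt+\epsilon)$ with $\widetilde O(d/\epsilon)$ samples. We also prove an $O(\opt)+\epsilon$ bound for one-pass SGD. Under Massart noise, with a small enough output scale, it improves to the Bayes risk plus $\epsilon$.

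\paragraph{A $d^{1-\gamma}$ hardness result for general distributions.}
In Section~\ref{sec:hard} we remove the assumption on $P_x$ and allow any efficient training algorithm. Unless $\mathrm{NP}=\mathrm{RP}$, a learner that outputs a ReLU or threshold network of depth $L$ cannot noticeably beat risk $1/2$ when $\opt\le L\,d^{-1+\gamma}$, however large a polynomial its width is. Since $\opt\le\ln(d)/d$ can be handled with a single halfspace \citep{kl}, neither overparameterization nor depth $d^{o(1)}$ improves the exponent.

\subsection{Related work}

Under log-concave marginals, polynomial regression achieves $\opt+\epsilon$ in polynomial time for each fixed $\epsilon$ \citep{kkms}. The first fully polynomial $O(\opt)+\epsilon$ algorithm is due to \citet{abl}. \citet{shen} obtained this guarantee from $\widetilde O(d/\epsilon)$ samples with a localized perceptron, and \citet{zheng} extended the constant-factor guarantee to affine halfspaces. Our contribution in Section~\ref{sec:gd} is that ordinary network training matches the risk and the sample size of the specialized methods for homogeneous halfspaces.

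The closest precursor of that section is \citet{dktz}. They minimize a sigmoidal loss over the unit sphere, with the steepness of the sigmoid set from a guess of $\opt$, and show that stationary points are close to $\pm\baru$. Their observation that the clean examples in a band outweigh the noisy ones is the basis of our Lemma~\ref{lem:sample}. We have to follow an unconstrained trajectory on which the steepness changes and the units interact. For this we use the two potentials of the perceptron proof \citep{novikoff}, which were applied to leaky ReLU networks by \citet{bgms} and \citet{fcg}.

For linear predictors, \citet{dktz} showed that convex losses lose a factor $\sqrt{\ln(1/\opt)}$ under the Gaussian, by placing the noise in the tails. Section~\ref{sec:fixed} combines this idea with the moment matching and random embedding of \citet{dks}. Lower bounds for kernel methods on worst-case distributions with a margin were proved by \citet{dls}.

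Without distributional assumptions, it is NP-hard to weakly learn a halfspace with a small constant noise rate by a halfspace \citep{fgkp,gr}, by a polynomial threshold function of constant degree \citep{bgs}, or by a function of constantly many halfspaces \citep{bgs,gs}. Hardness for arbitrary hypotheses is known under average-case or lattice assumptions, at noise rates far above $1/d$ \citep{daniely,tiegel}. Section~\ref{sec:hard} starts from the recent theorem of \citet{hs} on the minimum distance of codes, which supplies the exponent. Encoding a linear equation by two nearby points with opposite labels goes back to \citet{abss}. What we add is a construction with one scale per layer, which handles deep and wide networks.

\subsection{Notation}

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean or spectral norm, $\sign(0)=1$, and $\bary(x):=\sign\ip{\baru}{x}$. Let $\ell(z):=\ln(1+e^{-z})$. For $f:\R^d\to\R$, let
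\[
\Rl(f):=\E\,\ell(yf(x)),\qquad \hRl(f):=\hE\,\ell(yf(x)),\qquad \Rz(f):=\Pr\big(y\ne\sign f(x)\big),
\]
where $\hE$ is the average over the sample $(x_i,y_i)_{i\le n}$. We will use the identity
\begin{equation}\label{eq:split}
\ell(yz)=\ln\big(2\cosh(z/2)\big)-yz/2\qquad(y=\pm1).
\end{equation}
The standard Gaussian on $\R^d$ is $\gamma_d$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the quantities declared constant in the section at hand.

\section{An $\Omega(\opt\sqrt{\ln(1/\opt)})$ lower bound for fixed features}\label{sec:fixed}

In this section the predictor lies in a linear space $\cF$ chosen before the labels are seen. Examples are the span of random features, and the span of a network's output and its partial derivatives at initialization.

\begin{theorem}\label{thm:fixed}
For every constant integer $k_0\ge1$ there are $c>0$ and $d_0$ such that the following holds. Let $d\ge d_0$ and $d^{-k_0}\le\nu\le c$, and let $\cF\subset L^1(\gamma_d)$ have dimension at most $d^{k_0}$. There are distributions $P_1,P_2$, each with marginal $\gamma_d$ and $\opt\le2\nu$, such that
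\begin{enumerate}
\item every $f\in\cF$ has the same logistic risk under $P_1$ and $P_2$;
\item every classifier has zero-one risk at least $c\,\nu\sqrt{\ln(1/\nu)}$ under $P_1$ or under $P_2$.
\end{enumerate}
\end{theorem}

The bound therefore applies to any rule that chooses a predictor from the population logistic risk on $\cF$, whatever regularizer, optimizer or stopping time it uses. As in the lower bounds of \citet{dktz} and \citet{ji}, sampling error plays no role.

\subsection{Proof of Theorem~\ref{thm:fixed}}

We use two lemmas, proved in Appendix~\ref{app:fixed}. The first says that noise of mass $\nu$ can cancel the low-degree difference between two halfspaces that are much more than $\nu$ apart.

\begin{lemma}\label{lem:plane}
For every $k$ there is $c_k>0$ with the following property. For $0<\nu\le1/e$ there are unit vectors $u_1,u_2\in\R^2$ at angle $\theta=c_k\nu\sqrt{\ln(1/\nu)}$ and a function $g:\R^2\to[-1,1]$, supported where $\ip{u_1}{z}>0$ and $\ip{u_2}{z}>0$, such that $\E_{\gamma_2}|g|\le\nu$ and
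\[
F(z):=\sign\ip{u_1}{z}-\sign\ip{u_2}{z}-g(z)
\]
is orthogonal in $L^2(\gamma_2)$ to all polynomials of degree at most $k$.
\end{lemma}

\begin{lemma}\label{lem:hide}
Let $F$ be as above, and let $\Pi$ be a uniformly random $2\times d$ matrix with orthonormal rows. For every $\phi\in L^2(\gamma_d)$,
\[
\E_\Pi\big(\E_x[F(\Pi x)\phi(x)]\big)^2\le C_k\,d^{-(k+1)/2}\,\E\phi^2 .
\]
\end{lemma}

Let $M:=\dim\cF$ and $k:=12k_0+1$. Take an Auerbach basis $f_1,\dots,f_M$ of $\cF$ for the $L^1$ norm. This means that $\E|f_i|=1$, and that every $f=\sum_i\alpha_if_i$ has $|\alpha_i|\le\E|f|$ for all $i$. Let $\chi$ be the indicator of the set $\{\sum_i|f_i|\le M/\nu\}$. Then $\E(1-\chi)\le\nu$ and $\E(\chi f_i)^2\le M/\nu$. By Lemma~\ref{lem:hide} and Cauchy--Schwarz, some $\Pi$ satisfies
\[
\sum_i\big|\E[F(\Pi x)\chi f_i]\big|\le\big(C_kM^3d^{-6k_0-1}/\nu\big)^{1/2}\le\nu
\]
once $d\ge C_k$. So the functional $f\mapsto\E[F(\Pi x)\chi f]$ has norm at most $\nu$ on $\cF$. By the Hahn--Banach theorem there is a function $r$ with $|r|\le\nu$ and $\E[rf]=\E[F(\Pi x)\chi f]$ for all $f\in\cF$.

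Write $g=g_+-g_-$ for the positive and negative parts. Define $P_i$ by $\E[y\mid x]=\mu_i(x)$, where
\[
\mu_1:=(1-\nu)\big[\chi\cdot\big(\sign\ip{u_1}{\Pi x}-g_+(\Pi x)\big)-r\big],\qquad
\mu_2:=(1-\nu)\,\chi\cdot\big(\sign\ip{u_2}{\Pi x}-g_-(\Pi x)\big).
\]
Both functions take values in $[-1,1]$, because both signs equal $1$ on the support of $g$. Their difference $(1-\nu)(\chi F(\Pi x)-r)$ is orthogonal to $\cF$, so the first claim follows from \eqref{eq:split}. Also $\E|\mu_i-\sign\ip{u_i}{\Pi x}|\le4\nu$, so the $i$-th halfspace has risk at most $2\nu$ under $P_i$. The two halfspaces disagree with probability $\theta/\pi$. Hence the risks of any classifier under $P_1$ and $P_2$ sum to at least $\theta/\pi-4\nu$, which gives the second claim for small $\nu$. \qed

\section{An $O(\opt)$ upper bound for gradient descent}\label{sec:gd}

We now let the features move. We consider the network
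\[
f_W(x):=\frac Am\sum_{j=1}^m a_j\,\sigma(\ip{w_j}{x}),\qquad a_j\in\{-1,+1\},
\]
where $A>0$ is any constant. As in \citet{fcg} and \citet{jlt}, the first layer $W=(w_1,\dots,w_m)$ is trained and the signs $a_j$ are fixed. The initialization is arbitrary subject to $\frac1m\sum_j\|w_{j,0}\|\le B$ for a constant $B$. This covers the zero initialization and, with high probability, the usual $N(0,I/d)$ initialization.

Our assumption on the marginal is the well-behavedness condition of \citet{dktz}, with an exponentially decaying envelope.

\begin{assumption}\label{as:well}
There are constants $U,R>0$ such that the projection of $P_x$ onto any two-dimensional subspace has a density $p$ with $p(z)\ge1/U$ for $\|z\|\le R$, and $p(z)\le Ue^{-\|z\|/U}$ for all $z$.
\end{assumption}

It holds with universal constants for all isotropic log-concave distributions \citep{lv}. It requires no continuity of the density, and it holds for the distribution of \citet{ji} on which logistic regression has risk $\Omega(\sqrt{\opt})$.

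\begin{assumption}\label{as:act}
The activation $\sigma$ is odd and twice continuously differentiable, and $\sigma(z)\to1$ as $z\to\infty$. For a constant $K$, we have $0\le\sigma'(z)\le Ke^{-|z|}$ and $|\sigma''(z)|\le K$ for all $z$, and $\sigma'(z)\ge1/K$ for $|z|\le1/2$.
\end{assumption}

Examples are $\tanh$ and $\mathrm{erf}$. In this section constants depend only on $A,B,U,R,K$, and on $\beta$ where it appears. They never depend on $d$ or $m$.

Our main result concerns gradient descent,
\begin{equation}\label{eq:gd}
W_{t+1}:=W_t-\eta m\,\nabla_W\hRl(f_{W_t}),
\end{equation}
where the factor $m$ compensates for the $1/m$ in the output layer. Let $\lambda:=\max\{1,\|\hE\,xx^\top\|\}$ and, for $n\ge3$ and $\delta\in(0,1/2)$,
\[
\epsilon_n:=\frac{(d+\ln(1/\delta))\ln^2n}{n}.
\]

\begin{theorem}\label{thm:gd}
Under Assumptions~\ref{as:well} and~\ref{as:act}, the following holds with probability $1-\delta$ over $x_1,\dots,x_n\sim P_x$. For every $\nu\ge0$, every labeling with $y_i\ne\bary(x_i)$ for at most $\nu n$ indices, every width $m$, every step size $0<\eta\le c/\lambda$, and every $t\ge1$,
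\[
\Pr_{x\sim P_x}\big(\sign f_{W_t}(x)\ne\bary(x)\big)\le C\big(\nu+\epsilon_n+(\eta t)^{-1/3}\big).
\]
In particular, if the sample is drawn from $P$, then with probability $1-2\delta$,
\[
\Rz(f_{W_t})\le C\big(\opt+\epsilon_n+(\eta t)^{-1/3}\big)\qquad\text{for all }t\ge1 .
\]
\end{theorem}

By standard matrix concentration, $\lambda=O(1)$ with high probability once $n\ge d\,\mathrm{polylog}(d/\delta)$, so the step size can be a constant. Thus $\widetilde O(d/\epsilon)$ samples and $O(1/\epsilon^3)$ iterations give risk $O(\opt)+\epsilon$, and further training never loses this guarantee. Even when $\opt=0$, any learner needs $\Omega(d/\epsilon)$ samples for spherically symmetric marginals \citep{long}.

Next consider one-pass SGD, the algorithm studied by \citet{fcg}:
\begin{equation}\label{eq:sgd}
W_{t+1}:=W_t-\eta_tm\,\nabla_W\ell\big(y_tf_{W_t}(x_t)\big),\qquad(x_t,y_t)\sim P\text{ independently}.
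\end{equation}
Here we pay only for the region where the noise is severe. Fix a constant $\beta$ with $\tanh(A/2)<\beta<1$, and let
\[
\nu_\beta:=\Pr_{x\sim P_x}\big(\bary(x)\,\E[y\mid x]<\beta\big).
\]
Markov's inequality gives $\nu_\beta\le2\,\opt/(1-\beta)=O(\opt)$. If each label is flipped with probability at most $(1-\beta)/2$, then $\nu_\beta=0$ and $\opt$ is the Bayes risk.

\begin{theorem}\label{thm:sgd}
Suppose Assumptions~\ref{as:well} and~\ref{as:act} hold, and let the width be arbitrary.
\begin{enumerate}
\item With $\eta_t=1/d$, for every $T\ge1$,
\[
\min_{0\le t<T}\E\,\Rz(f_{W_t})\le\opt+C\big(\nu_\beta+(d/T)^{1/3}\big).
\]
\item With $\eta_t=d^{-1}(1+t/d)^{-4/7}$, for every $t\ge1$,
\[
\E\,\Rz(f_{W_t})\le\opt+C\big(\nu_\beta+(d/t)^{1/7}\big).
\]
\end{enumerate}
\end{theorem}

Since $\sigma$ is odd, replacing $(a_j,w_j)$ by $(1,a_jw_j)$ changes neither the network nor its training. So we assume $a_j=1$ from now on. For a single unit, define
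\[
\rho(w):=\sqrt{1+\|w\|^2},\qquad s(w):=\ip{w}{\baru},\qquad\Delta(w):=\sqrt{1-s(w)^2/\rho(w)^2},\qquad e(w):=\E\big[1-\bary(x)\sigma(\ip wx)\big].
\]
If $\theta$ is the angle between $w$ and $\baru$, then
\begin{equation}\label{eq:Delta}
\Delta^2=\sin^2\theta+\frac{\cos^2\theta}{\rho^2},\qquad\text{so}\qquad\max\{\sin\theta,\,1/\rho\}\le\Delta\le1 .
\end{equation}
Thus $\Delta$ combines the misalignment of the unit with the width $1/\rho$ of its band. Let $\hat e$ be the empirical version of $e$, and let $e(W)$ and $\hat e(W)$ be the averages over the $m$ units. The function $1-\bary f_W/A$ is nonnegative, has mean $e(W)$, and is at least $1$ wherever $\sign f_W\ne\bary$. Hence
\begin{equation}\label{eq:markov}
\Pr(\sign f_W\ne\bary)\le e(W)\qquad\text{and}\qquad\Rz(f_W)\le\opt+e(W).
\end{equation}

Let $\kappa:=1/(1+e^A)$. As $|f_W|\le A$, we always have $-\ell'(yf_W(x))\in[\kappa,1]$. Under \eqref{eq:gd}, each unit therefore follows
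\begin{equation}\label{eq:unit}
w_{t+1}=w_t+\frac{\eta A}{n}\sum_{i=1}^ng_{t,i}\,\sigma'(\ip{w_t}{x_i})\,y_ix_i,\qquad g_{t,i}\in[\kappa,1].
\end{equation}
The other units act on it only through the weights $g_{t,i}$. The key lemma says that the unit learns $\baru$ whatever these weights are. Its hypothesis is the event of Lemma~\ref{lem:sample} below, which has probability $1-\delta$ and depends only on $x_1,\dots,x_n$.

\begin{lemma}\label{lem:key}
There are constants $a,c_2>0$ such that the following holds on the event of Lemma~\ref{lem:sample}. Suppose at most $\nu n$ labels differ from $\bary$, and $\eta\le1/\lambda$. Let $T$ be an integer such that $h:=(\eta T)^{1/3}$ lies in $[2,\,c_2/(\nu+\epsilon_n)]$. Then every sequence \eqref{eq:unit} with $\rho(w_0)\le ah$ satisfies
\[
\frac1T\sum_{T/2\le t<T}e(w_t)\le\frac Ch .
\]
\end{lemma}

We prove Theorem~\ref{thm:gd} from this lemma and then prove the lemma. Theorem~\ref{thm:sgd} follows the same plan with martingale error terms, and is proved in Appendix~\ref{app:sgd}.

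\subsection{Proof of Theorem~\ref{thm:gd}}

Everything we need from the sample is a statement about one unit at a time. This is why the sample size does not depend on the width. The following lemma is proved in Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:sample}
There is a constant $c_0>0$ such that, with probability $1-\delta$, both of the following hold.
\begin{enumerate}
\item For all $w\in\R^d$, we have $e(w)\le2\hat e(w)+C\epsilon_n$ and $\hat e(w)\le2e(w)+C\epsilon_n$.
\item For all $\nu\ge0$, all sets $I$ of at most $\nu n$ indices, and all $w$ with $\rho(w)\le c_0/(\nu+\epsilon_n)$,
\begin{align}
\hE\big[\sigma'(\ip wx)\,(1+|\ip wx|)\big]&\le C/\rho(w),\label{eq:S1}\\
\hE\big[\sigma'(\ip wx)\,|\ip{\baru}{x}|\,(\kappa-2\cdot\1_I)\big]&\ge c\,\Delta(w)/\rho(w).\label{eq:S2}
\end{align}
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:key} applies only while the bands contain much more mass than the noise. To control all later iterates, we use the monotonicity of the empirical risk.

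\begin{lemma}\label{lem:mono}
If $\eta\le c/\lambda$ and at most $\nu n$ labels differ from $\bary$, then $\hat e(W_t)\le C(\hat e(W_u)+\nu)$ for all $t\ge u$.
\end{lemma}
\begin{proof}
Along a direction $V=(v_1,\dots,v_m)$, the first two derivatives of $f_W(x)$ are $\frac Am\sum_j\sigma'(\ip{w_j}{x})\ip{v_j}{x}$ and $\frac Am\sum_j\sigma''(\ip{w_j}{x})\ip{v_j}{x}^2$. Since $\sigma',\sigma'',\ell',\ell''$ are bounded, Cauchy--Schwarz gives
\begin{equation}\label{eq:smooth}
\big|\partial_V^2\,\ell(yf_W(x))\big|\le\frac Cm\sum_j\ip{v_j}{x}^2 .
\end{equation}
So the empirical risk is $(C\lambda/m)$-smooth in $W$, and \eqref{eq:gd} does not increase it. The excess loss $\ell(yf_W(x))-\ell(A)$ always lies in $[0,2A]$. When $y=\bary(x)$, it lies between $\kappa(A-\bary f_W(x))$ and $A-\bary f_W(x)$. Therefore
\begin{equation}\label{eq:sandwich}
\kappa A\big(\hat e(W)-2\nu\big)\le\hRl(f_W)-\ell(A)\le A\big(\hat e(W)+2\nu\big),
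\end{equation}
and the claim follows.
\end{proof}

Now fix $t$. Let $h_{\max}:=c_2/(\nu+\epsilon_n)$, $T:=\min\{t,\lfloor h_{\max}^3/\eta\rfloor\}$ and $h:=(\eta T)^{1/3}$. Since $\eta\le1$, we have $h^3\ge\min\{\eta t,\,h_{\max}^3-1\}$. If $h<2$, the claimed bound exceeds $1$ for a suitable $C$. Otherwise
\[
1/h\le C\big(\nu+\epsilon_n+(\eta t)^{-1/3}\big).
\]
At most a fraction $(1+B)/(ah)$ of the units have $\rho(w_{j,0})>ah$. For these we use $e\le2$, and to the others we apply Lemma~\ref{lem:key}. Averaging over the units, we find a time $u<T$ with $e(W_u)\le C/h$. By Lemma~\ref{lem:mono} and the first part of Lemma~\ref{lem:sample},
\[
e(W_t)\le2\hat e(W_t)+C\epsilon_n\le C\big(\hat e(W_u)+\nu+\epsilon_n\big)\le C\big(1/h+\nu+\epsilon_n\big).
\]
With \eqref{eq:markov}, this proves the first claim. For a sample from $P$, Bernstein's inequality lets us take $\nu=2\,\opt+C\ln(1/\delta)/n$ with probability $1-\delta$, which proves the second. \qed

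\subsection{Proof of Lemma~\ref{lem:key}}

Write $\rho_t,s_t,\Delta_t$ for the values at $w_t$. First consider one step with $\rho_t\le c_0/(\nu+\epsilon_n)$.

Let $I$ be the set of corrupted indices. The quantity $g_{t,i}\,y_i\ip{\baru}{x_i}$ is at least $\kappa|\ip{\baru}{x_i}|$ for $i\notin I$, and at least $-|\ip{\baru}{x_i}|$ for $i\in I$. So \eqref{eq:S2} gives a constant $c_1>0$ with
\begin{equation}\label{eq:progress}
s_{t+1}-s_t\ge c_1\eta\,\Delta_t/\rho_t .
\end{equation}
For the norm, Cauchy--Schwarz gives $\|w_{t+1}-w_t\|^2\le\eta^2A^2\lambda\,\hE[\sigma'(\ip{w_t}{x})^2]$. Using $\eta\lambda\le1$, $\sigma'\le K$ and \eqref{eq:S1},
\[
\rho_{t+1}^2-\rho_t^2\le2\eta A\,\hE\big[\sigma'(\ip{w_t}{x})\,|\ip{w_t}{x}|\big]+\eta A^2K\,\hE\big[\sigma'(\ip{w_t}{x})\big]\le C\eta/\rho_t .
\]
Since $\eta\le1\le\rho_t$, there is a constant $C_1$ with
\begin{equation}\label{eq:norm}
\rho_{t+1}^3\le\rho_t^3\big(1+C\eta/\rho_t^3\big)^{3/2}\le\rho_t^3+C_1\eta .
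\end{equation}

Put $\Lambda:=(1+C_1)^{1/3}$, $c_2:=c_0/\Lambda$ and $a:=\min\{1,\,c_1/(2\Lambda^2)\}$. By induction, \eqref{eq:norm} gives $\rho_t^3\le h^3+C_1\eta t$ for all $t\le T$. In particular $\rho_t\le\Lambda h\le c_0/(\nu+\epsilon_n)$, so both one-step bounds hold up to time $T$. Summing \eqref{eq:progress} and using $|s_t|\le\rho_t$,
\[
\frac{c_1\eta}{\Lambda h}\sum_{t<T}\Delta_t\le s_T-s_0\le2\Lambda h .
\]
As $\eta T=h^3$, this says
\begin{equation}\label{eq:avg}
\frac1T\sum_{t<T}\Delta_t\le\frac{2\Lambda^2}{c_1h}.
\end{equation}
It remains to exclude alignment with $-\baru$. Since $\Delta_t\ge1/\rho_t$, inequality \eqref{eq:progress} gives, for $T/2\le t\le T$,
\[
s_t\ge-ah+\frac{c_1\eta t}{\Lambda^2h^2}\ge-ah+\frac{c_1h}{2\Lambda^2}\ge0 .
\]
For these $t$, Lemma~\ref{lem:geom} gives $e(w_t)\le C\Delta_t$, and \eqref{eq:avg} completes the proof. \qed

\subsection{Piecewise linear activations}\label{sec:relu}

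The second derivative of $\sigma$ was used only to show that the empirical risk is monotone. So Theorem~\ref{thm:gd} also holds for the hard $\tanh$,
\[
\sigma(z)=1-\mathrm{ReLU}\big(2-\mathrm{ReLU}(z+1)\big),\qquad\sigma'(z)=\1_{|z|<1},
\]
provided we output the iterate among $W_0,\dots,W_t$ with the smallest empirical risk. Indeed, \eqref{eq:sandwich} then replaces Lemma~\ref{lem:mono}. This model is a ReLU network with two hidden layers, of which the first is trained.

Saturation matters. Take instead a leaky ReLU activation, equally many signs $a_j$ of each kind, $W_0=0$, and $\sigma'(0)$ equal to the mean of the two slopes. Suppose $P$ is invariant under $(x,y)\mapsto(-x,-y)$. Then gradient descent on the population risk keeps $w_j=a_jw$ for a common $w$, the network stays linear, and training reduces to logistic regression. On the distribution of \citet{ji}, its limit has risk $\Omega(\sqrt{\opt})$.

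\section{A $d^{1-\gamma}$ hardness result for general distributions}\label{sec:hard}

We now drop Assumption~\ref{as:well}. The learner may be any randomized algorithm whose running time is polynomial in $d$ and the bit length of the examples. We restrict only the form of its output.

\begin{definition}
A \emph{piecewise affine network} is a directed acyclic graph of units. Each unit applies a piecewise affine function $\R\to\R$, not necessarily continuous, to an affine combination of the input and the earlier units. The output unit applies $\sign$. The \emph{depth} is the largest number of units on a path, and the \emph{size} is the total number of breakpoints.
\end{definition}

This includes ReLU, leaky ReLU, hard $\tanh$ and threshold networks, with skip connections and with no bound on the weights. A learner outputs such a network explicitly, with rational parameters.

\begin{theorem}\label{thm:hard}
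Fix constants $\gamma\in(0,1)$ and $k\ge1$, and a polynomial-time computable function $L$ with $1\le L(d)\le d$. Suppose a polynomial-time learner outputs, with probability $2/3$, a piecewise affine network of depth at most $L(d)$ and risk at most $1/2-d^{-k}$ whenever $\opt\le L(d)\,d^{-1+\gamma}$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

In particular, networks of depth $d^{o(1)}$ cannot efficiently achieve risk $d^{1-\gamma}\,\opt+\epsilon$ for any fixed $\gamma>0$, unless $\mathrm{NP}=\mathrm{RP}$. The exponent is optimal by the argument of \citet{kl}. If $\opt\le\ln(d)/d$, then a sample of size $O(d)$ is free of noise with probability $d^{-O(1)}$, so repeated linear programming finds a halfspace of risk $1/10$.

\subsection{Proof of Theorem~\ref{thm:hard}}

\citet{hs} proved that, for every field and every fixed $\varepsilon\in(0,1)$, it is NP-hard under deterministic reductions to approximate the minimum distance of a linear code of length $N$ within a factor $N^{1-\varepsilon}$. We use the field $\mathbb Q$. Since the distance lies between $1$ and $N$, their theorem has the following form.

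\begin{theorem}[\citealp{hs}]\label{thm:hs}
Fix $\varepsilon\in(0,1/2)$. Given $b_1,\dots,b_N\in\mathbb Z^p$ spanning $\R^p$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item Yes: some nonzero $w\in\mathbb Q^p$ has $\ip{w}{b_i}\ne0$ for at most $N^{\varepsilon}$ indices $i$.
\item No: every nonzero $w\in\mathbb Q^p$ has $\ip{w}{b_i}\ne0$ for at least $N^{1-\varepsilon}$ indices $i$.
\end{itemize}
\end{theorem}

Take $\varepsilon:=\gamma/4$ and assume $N$ is large. Let $H\ge2$ be an integer with $\|b_i\|\le H$ for all $i$, and put
\[
\tau:=(pH)^{-p},\qquad q:=\lceil N^{2\varepsilon}\rceil,\qquad Q:=2^{\lceil N^\varepsilon\rceil},\qquad v:=\big((2H^p)^{j}\big)_{j=0}^{p-1}\in\mathbb Z^p .
\]
Define a random vector $u:=\sum_{j=1}^qr_jb_{i_j}$, where the $i_j\in\{1,\dots,N\}$ and $r_j\in\{1,\dots,Q\}$ are uniform and independent. In the Yes case $u$ usually lies on one fixed hyperplane. In the No case it almost never comes close to any given hyperplane. The proof is in Appendix~\ref{app:hard}.

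\begin{lemma}\label{lem:dich}
In the Yes case, some $w$ has $\ip wv>0$ and $\Pr(\ip wu\ne0)\le qN^{\varepsilon-1}$. In the No case, every affine hyperplane in $\R^p$ is within distance $\tau/4$ of $u$ with probability at most $2^{1-N^\varepsilon}$.
\end{lemma}

We use one independent copy of $u$ per layer, at geometrically decreasing scales. Let $\Gamma:=qQH+\|v\|_1$, so that $\|u\|,\|v\|\le\Gamma$, and let $\alpha:=\tau/(8\Gamma)$. With $L=L(N)$, draw copies $u_1,\dots,u_L$ and an independent uniform label $y$, and set
\[
x:=\sum_{l=1}^L\alpha^lu_l+\alpha^{L+1}y\,v .
\]
We append zeros to make the dimension $d:=N\ge p$. These coordinates play no further role. The examples have polynomial bit length, and they can be sampled in polynomial time up to exponentially small error.

In the Yes case, $\sign\ip wx=y$ whenever $\ip{w}{u_l}=0$ for all $l$. Hence $\opt\le LqN^{\varepsilon-1}\le Ld^{-1+\gamma}$. The No case is covered by the next lemma.

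\begin{lemma}\label{lem:sound}
In the No case, every piecewise affine network with real weights, depth at most $L$ and size $S$ has risk at least $1/2-S\,2^{-N^\varepsilon}$.
\end{lemma}
\begin{proof}
For $0\le l\le L$, let $\mathcal B_l$ be the closed ball with center $\sum_{j\le l}\alpha^ju_j$ and radius $2\Gamma\alpha^{l+1}=\alpha^l\tau/4$. Since $\alpha\le1/2$, we have $\mathcal B_0\supset\dots\supset\mathcal B_L$, and $x\in\mathcal B_L$ for both values of $y$. The layer of a unit is the largest number of units on a path ending at it. Let $E_l$ be the event that every unit in the first $l$ layers has an input that is affine on $\mathcal B_l$, and that this input either is constant or avoids all breakpoints of the unit on $\mathcal B_l$. On $E_l$, the outputs of these units are also affine on $\mathcal B_l$. The event $E_0$ always holds.

Condition on values of $u_1,\dots,u_{l-1}$ for which $E_{l-1}$ holds. The input of each unit in layer $l$ is then an affine function on $\mathcal B_{l-1}$, and this function does not depend on $u_l$. If it is not constant, each breakpoint of the unit defines a hyperplane. By Lemma~\ref{lem:dich}, after a shift and a rescaling by $\alpha^l$, this hyperplane meets $\mathcal B_l$ with probability at most $2^{1-N^\varepsilon}$. If none of the hyperplanes of layer $l$ meets $\mathcal B_l$, then $E_l$ holds. Summing over all breakpoints, $E_L$ fails with probability at most $S\,2^{1-N^\varepsilon}$.

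On $E_L$ the output is constant on $\mathcal B_L$, so it does not depend on $y$ and is wrong with conditional probability $1/2$.
\end{proof}

To finish, run the learner on this distribution, reject if it does not return a network of depth at most $L$, and otherwise estimate the risk of its output to within $d^{-k}/8$ on fresh examples. In the Yes case, the risk is at most $1/2-d^{-k}$ with probability $2/3$. In the No case, it is at least $1/2-d^{-k}/2$, because the output has polynomial size. After repetition, this decides the problem of Theorem~\ref{thm:hs} with bounded error. So $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. \qed

\section{Open problems}

Our upper bound needs a saturating activation and a fixed output layer. It does not settle the case of two-layer ReLU networks with independently trained units. Theorem~\ref{thm:fixed} and Section~\ref{sec:relu} suggest that a positive result there must avoid both the linearized regime and the collapse to a linear model. What risk does gradient descent reach in between, and what happens when the output layer is trained as well?

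Theorem~\ref{thm:hard} uses examples with polynomially many bits, and it says nothing about hypotheses of much larger depth, which can read those bits one scale at a time. Whether an unrestricted polynomial-time learner can achieve risk $d^{1-\gamma}\,\opt+\epsilon$ on all distributions remains open.

\begin{thebibliography}{99}

\bibitem[Arora et al.(1997)]{abss}
S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. Syst. Sci.}, 1997.

\bibitem[Awasthi et al.(2017)]{abl}
P.~Awasthi, M.-F. Balcan, and P.~Long. The power of localization for efficiently learning linear separators with noise. \emph{J. ACM}, 2017.

\bibitem[Bhattacharyya et al.(2018)]{bgs}
A.~Bhattacharyya, S.~Ghoshal, and R.~Saket. Hardness of learning noisy halfspaces using polynomial thresholds. \emph{COLT}, 2018.

\bibitem[Boucheron et al.(2005)]{bbl}
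S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 2005.

\bibitem[Brutzkus et al.(2018)]{bgms}
A.~Brutzkus, A.~Globerson, E.~Malach, and S.~Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. \emph{ICLR}, 2018.

\bibitem[Daniely(2016)]{daniely}
A.~Daniely. Complexity theoretic limitations on learning halfspaces. \emph{STOC}, 2016.

\bibitem[Daniely et al.(2014)]{dls}
A.~Daniely, N.~Linial, and S.~Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. \emph{COLT}, 2014.

\bibitem[Diakonikolas et al.(2017)]{dks}
I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.

\bibitem[Diakonikolas et al.(2020)]{dktz}
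I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. \emph{NeurIPS}, 2020.

\bibitem[Feldman et al.(2009)]{fgkp}
V.~Feldman, P.~Gopalan, S.~Khot, and A.~Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM J. Comput.}, 2009.

\bibitem[Frei et al.(2021a)]{fcgsoft}
S.~Frei, Y.~Cao, and Q.~Gu. Agnostic learning of halfspaces with gradient descent via soft margins. \emph{ICML}, 2021.

\bibitem[Frei et al.(2021b)]{fcg}
S.~Frei, Y.~Cao, and Q.~Gu. Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise. \emph{ICML}, 2021.

\bibitem[Ghoshal and Saket(2019)]{gs}
S.~Ghoshal and R.~Saket. Hardness of learning DNFs using halfspaces. arXiv:1911.06358, 2019.

\bibitem[Guruswami and Raghavendra(2009)]{gr}
V.~Guruswami and P.~Raghavendra. Hardness of learning halfspaces with noise. \emph{SIAM J. Comput.}, 2009.

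\bibitem[Hair and Sahai(2026)]{hs}
I.~M. Hair and A.~Sahai. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869, 2026.

\bibitem[Ji et al.(2021)]{jlt}
Z.~Ji, J.~Li, and M.~Telgarsky. Early-stopped neural networks are consistent. \emph{NeurIPS}, 2021.

\bibitem[Ji et al.(2022)]{ji}
Z.~Ji, K.~Ahn, P.~Awasthi, S.~Kale, and S.~Karp. Agnostic learnability of halfspaces via logistic loss. arXiv:2201.13419, 2022.

\bibitem[Kalai et al.(2008)]{kkms}
A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 2008.

\bibitem[Kearns and Li(1993)]{kl}
M.~Kearns and M.~Li. Learning in the presence of malicious errors. \emph{SIAM J. Comput.}, 1993.

\bibitem[Long(1995)]{long}
P.~Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. \emph{IEEE Trans. Neural Networks}, 1995.

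\bibitem[Lov\'asz and Vempala(2007)]{lv}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 2007.

\bibitem[Novikoff(1962)]{novikoff}
A.~Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[Shen(2021)]{shen}
J.~Shen. On the power of localized perceptron for label-optimal learning of halfspaces with adversarial noise. \emph{ICML}, 2021.

\bibitem[Tiegel(2023)]{tiegel}
S.~Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. \emph{COLT}, 2023.

\bibitem[Zheng(2026)]{zheng}
Z.~Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.

\end{thebibliography}

\appendix

\section{Technical lemmas}

In this appendix Assumptions~\ref{as:well} and~\ref{as:act} hold. Fix $w$ and write $\rho=\rho(w)$ and $\Delta=\Delta(w)$. Choose orthonormal vectors $v_1,v_2$ and $\theta\in[0,\pi]$ with $w=\|w\|v_1$ and $\baru=v_1\cos\theta+v_2\sin\theta$, taking $v_1=\baru$ if $w=0$. Let
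\[
\omega(x):=e^{-|\ip wx|/2}.
\]
For each fixed $k$ we have $\sigma'(\ip wx)(1+|\ip wx|)^k\le C_k\,\omega(x)$.

\begin{lemma}\label{lem:band}
For every unit vector $v$ and every $r\ge0$, we have $\E[\omega\,\1_{|\ip vx|\ge r}]\le Ce^{-cr}/\rho$. Consequently $\E[\omega\,|\ip vx|^k]\le C_k/\rho$ for every $k\ge0$.
\end{lemma}
\begin{proof}
Project onto a plane containing $v_1$ and $v$, with orthonormal coordinates $z=(z_1,z_2)$ such that $z_1=\ip{v_1}{x}$. If $|\ip vx|\ge r$ then $\|z\|\ge r$, so the density at $z$ is at most $Ue^{-(r+|z_1|+|z_2|)/(3U)}$. Multiplying by $\omega=e^{-\|w\||z_1|/2}$ and integrating gives at most $Ce^{-r/(3U)}/(1+\|w\|)$. The moment bounds follow by integrating over $r$.
\end{proof}

\begin{lemma}\label{lem:geom}
The following hold.
\begin{enumerate}
\item For all $x$, \ $\sigma'(\ip wx)\,|\ip{\baru}{x}|\le C\Delta\,\omega(x)\big(1+|\ip{v_1}{x}|+|\ip{v_2}{x}|\big)$.
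\item There is an intersection of four affine halfspaces, of probability at least $c/\rho$, on which $\sigma'(\ip wx)\,|\ip{\baru}{x}|\ge c\Delta$.
\item If $s(w)\ge0$, then $e(w)\le C\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z_i:=\ip{v_i}{x}$, so that $\ip{\baru}{x}=(\rho z_1)\frac{\cos\theta}{\rho}+z_2\sin\theta$. By Cauchy--Schwarz and \eqref{eq:Delta},
\[
|\ip{\baru}{x}|\le\Delta\sqrt{\rho^2z_1^2+z_2^2}=\Delta\sqrt{\ip wx^2+z_1^2+z_2^2},
\]
which gives the first claim.

For the second, let $b:=\min\{R,1\}/2$ and consider the set where $\sign(\cos\theta)\,z_1\in[b/(2\rho),\,b/\rho]$ and $z_2\in[b/2,\,b]$. There $\|z\|\le R$, so the set has probability at least $b^2/(4U\rho)$. On it $|\ip wx|\le1/2$, so $\sigma'(\ip wx)\ge1/K$. Also $|\ip{\baru}{x}|\ge\frac b2(|\cos\theta|/\rho+\sin\theta)\ge\frac b2\Delta$.

For the third, $s(w)\ge0$ means $\theta\le\pi/2$. By the upper bound on the density, $\Pr(\bary\ne\sign z_1)\le C\theta\le C\sin\theta$. Where $\bary=\sign z_1$, we have $1-\bary\,\sigma(\ip wx)=\int_{|\ip wx|}^\infty\sigma'\le K\omega$. So Lemma~\ref{lem:band} and \eqref{eq:Delta} give $e(w)\le C\sin\theta+C/\rho\le C\Delta$.
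\end{proof}

\section{Omitted proofs from Section~\ref{sec:fixed}}\label{app:fixed}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
Let $T:=\sqrt{\ln(1/\nu)}\ge1$ and $\theta:=c_k\nu T$. Let $u_1:=(1,0)$, $u_2:=(\cos\theta,\sin\theta)$ and $D(z):=\sign\ip{u_1}{z}-\sign\ip{u_2}{z}$. For a multi-index $\alpha$ with $|\alpha|\le k$, let $m_\alpha:=\E_{\gamma_2}[D(z)z^\alpha]$. The function $D$ is odd and is supported on two sectors of angle $\theta$. Hence $m_0=0$ and $|m_\alpha|\le C_k\theta$.

Let $\Omega$ be the disc with center $(1/2,0)$ and radius $1/4$. The monomials are linearly independent on $\Omega$. So there are bounded functions $\psi_\alpha$, supported on $\Omega$ and depending only on $k$, with $\int\psi_\alpha(z)z^{\alpha'}dz=\1_{\alpha=\alpha'}$ for $|\alpha|,|\alpha'|\le k$. Define
\[
g(z):=2\pi e^{\|z\|^2/2}\sum_{1\le|\alpha|\le k}m_\alpha T^{-|\alpha|-2}\,\psi_\alpha(z/T).
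\]
A change of variables gives $\E_{\gamma_2}[g(z)z^\alpha]=m_\alpha$ for all $|\alpha|\le k$, so $F=D-g$ has the required orthogonality. Every term has $|\alpha|\ge1$, so $\E_{\gamma_2}|g|\le C_k\theta/T$. The function $g$ is supported on $T\Omega$, where $e^{\|z\|^2/2}\le\nu^{-1/2}$, so $|g|\le C_k\theta\nu^{-1/2}/T^3$. For small $c_k$ these two bounds are at most $\nu$ and $1$, respectively, and $\theta\le\pi/6$. Points of $T\Omega$ make an angle at most $\pi/6$ with $u_1$, so both inner products are positive there.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Write $F_\Pi(x):=F(\Pi x)$, and let $\Pi'$ be an independent copy of $\Pi$. Let $F_j$ be the tensor of degree-$j$ Hermite coefficients of $F$, normalized so that $\sum_j\|F_j\|^2=\E F^2\le9$. It vanishes for $j\le k$. The standard formula for Hermite expansions of jointly Gaussian vectors gives
\[
\big|\E_x[F_\Pi F_{\Pi'}]\big|=\Big|\sum_{j>k}\big\langle F_j,(\Pi\Pi'^\top)^{\otimes j}F_j\big\rangle\Big|\le9\,\|\Pi\Pi'^\top\|^{k+1}.
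\]
Each of the four entries of $\Pi\Pi'^\top$ is the inner product of two independent uniform unit vectors. Hence $\E\|\Pi\Pi'^\top\|^{2(k+1)}\le C_kd^{-(k+1)}$. The left side of the lemma is the quadratic form of the operator $\E_\Pi[F_\Pi\otimes F_\Pi]$ evaluated at $\phi$. The norm of this operator is at most its Hilbert--Schmidt norm, which equals
\[
\Big(\E_{\Pi,\Pi'}\big(\E_x[F_\Pi F_{\Pi'}]\big)^2\Big)^{1/2}\le C_kd^{-(k+1)/2}.\qedhere
\]
\end{proof}

\section{Omitted proofs from Section~\ref{sec:gd}}

\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

Let $\epsilon':=\epsilon_n/\ln n$. We use two events, each of probability at least $1-\delta/2$.

Boolean combinations of at most four affine halfspaces form a class $\mathcal S$ of VC dimension $O(d)$. By the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{bbl}, with probability $1-\delta/2$,
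\begin{equation}\label{eq:vc}
\hE\phi\le2\,\E\phi+C\epsilon'\qquad\text{and}\qquad\E\phi\le2\,\hE\phi+C\epsilon'
\end{equation}
for all indicators $\phi$ of sets in $\mathcal S$. Integrating over levels extends \eqref{eq:vc} to every $\phi:\R^d\to[0,2]$ whose superlevel sets lie in $\mathcal S$. This includes the functions $1-\bary\,\sigma(\ip wx)$, $\omega$ and $\omega\1_{|\ip vx|\ge r}$, for all $w,v,r$. The first of these gives the first part of the lemma.

The second event is that, for a threshold $r_0=C\ln n$,
\begin{equation}\label{eq:tail}
\hE\big(|\ip vx|-r_0\big)_+\le C\epsilon'\qquad\text{for all unit vectors }v .
\end{equation}
To prove it, let $\mathcal V$ be a $1/2$-net of the unit sphere with at most $5^d$ points. The left side of \eqref{eq:tail} is convex in $v$, and the convex hull of $2\mathcal V$ contains the unit ball. So it suffices to consider $v\in2\mathcal V$. For such $v$ and $Y:=(|\ip vx|-r_0)_+$, the exponential tail of $P_x$ and the choice of $r_0$ give $\Pr(Y>r)\le e^{-cr}/n$ for all $r\ge0$. Hence $\E e^{cY/2}\le1+1/n$, and $\E\exp(\frac c2\sum_iY_i)\le e$. Markov's inequality and a union bound give $\sum_iY_i\le C(d+\ln(1/\delta))$ for all $v\in2\mathcal V$, with probability $1-\delta/2$.

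Now let $\rho=\rho(w)\le c_0/(\nu+\epsilon_n)$ with $c_0\le1$. By \eqref{eq:vc} and Lemma~\ref{lem:band}, $\hE\omega\le C/\rho+C\epsilon'\le C/\rho$, which gives \eqref{eq:S1}.

For \eqref{eq:S2}, write $\phi(x):=\sigma'(\ip wx)|\ip{\baru}{x}|$. Applying \eqref{eq:vc} to the set in the second part of Lemma~\ref{lem:geom},
\begin{equation}\label{eq:clean}
\hE\phi\ge\Delta\,(c/\rho-C\epsilon_n).
\end{equation}
To bound the contribution of $I$, let $M\ge1$. For any unit vector $v$, since $\omega\le1$,
\[
\hE\big[\omega\,|\ip vx|\,\1_I\big]\le M\nu+\int_M^{\max\{M,r_0\}}\hE\big[\omega\,\1_{|\ip vx|\ge r}\big]\,dr+\hE\big(|\ip vx|-r_0\big)_+ .
\]
By \eqref{eq:vc} and Lemma~\ref{lem:band}, the integrand is at most $Ce^{-cr}/\rho+C\epsilon'$. With \eqref{eq:tail} and $r_0\epsilon'\le C\epsilon_n$, the right side is at most $M\nu+Ce^{-cM}/\rho+C\epsilon_n$. The first part of Lemma~\ref{lem:geom} now gives
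\begin{equation}\label{eq:noisy}
\hE[\phi\,\1_I]\le C\Delta\,\big(M\nu+e^{-cM}/\rho+\epsilon_n\big).
\end{equation}
Since $\nu+\epsilon_n\le c_0/\rho$, inequalities \eqref{eq:clean} and \eqref{eq:noisy} show that the left side of \eqref{eq:S2} is at least $(c-Ce^{-cM}-CMc_0)\,\Delta/\rho$. Choose $M$ to be a large constant, and then $c_0$ to be a small one. \qed

\subsection{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

Let $\kappa_\beta:=(\beta-\tanh(A/2))/2>0$. Let $\mathcal N:=\{x:\bary(x)\E[y\mid x]<\beta\}$, which has probability $\nu_\beta$. By \eqref{eq:split}, under \eqref{eq:sgd} each unit follows
\[
w_{t+1}=w_t+\eta_tA\,G_t\,\sigma'(\ip{w_t}{x_t})\,x_t,\qquad G_t:=\tfrac12\big(y_t-\tanh(f_{W_t}(x_t)/2)\big).
\]
Write $\E_t$ for expectation conditioned on the samples before step $t$. We have $|G_t|\le1$, and $\bary(x_t)\,\E_t[G_t\mid x_t]\ge\kappa_\beta$ whenever $x_t\notin\mathcal N$. The next lemma replaces \eqref{eq:progress} and \eqref{eq:norm}.

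\begin{lemma}\label{lem:step}
There are constants $c_0,c_1,C_1>0$ such that the following hold whenever $\eta_t\le1/d$.
\begin{enumerate}
\item We have $\E_t(s_{t+1}-s_t)^2\le C\eta_t\Delta_t/\rho_t$. If $\nu_\beta\rho_t\le c_0$, then $\E_t[s_{t+1}-s_t]\ge c_1\eta_t\Delta_t/\rho_t$.
\item We have $\rho_{t+1}^3\le\rho_t^3+\zeta_t$, where $\zeta_t\ge0$ satisfies $\E_t\zeta_t\le C_1\eta_t$ and $\E_t\zeta_t^2\le C\eta_t\rho_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi(x):=\sigma'(\ip{w_t}{x})|\ip{\baru}{x}|$. Lemmas~\ref{lem:band} and~\ref{lem:geom} give $\E\phi\ge c\Delta_t/\rho_t$ and $\E\phi^2\le C\Delta_t^2/\rho_t$. Since $s_{t+1}-s_t=\eta_tA\,\bary(x_t)G_t\,\phi(x_t)$ and $\eta_t,\Delta_t\le1$, the second moment bound follows. By Cauchy--Schwarz,
\[
\E_t[s_{t+1}-s_t]\ge\eta_tA\big(\kappa_\beta\,\E\phi-2\,\E[\phi\1_{\mathcal N}]\big)\ge\eta_t\,\frac{\Delta_t}{\rho_t}\big(c-C\sqrt{\nu_\beta\rho_t}\big),
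\]
which proves the first part.

For the second, let $\xi:=|\rho_{t+1}^2-\rho_t^2|$. Since $\eta_t\le1/d$,
\[
\xi\le C\eta_t\,\sigma'(\ip{w_t}{x_t})\big(|\ip{w_t}{x_t}|+\|x_t\|^2/d\big).
\]
By Jensen's inequality, $(\|x\|^2/d)^k$ is at most the average of the $2k$-th powers of the coordinates of $x$. So Lemma~\ref{lem:band} gives $\E_t\xi^k\le C\eta_t^k/\rho_t$ for $1\le k\le4$. Moreover
\[
\rho_{t+1}^3-\rho_t^3\le\tfrac32\,\xi\sqrt{\rho_t^2+\xi}\le2\rho_t(\xi+\xi^2)=:\zeta_t,
\]
and both bounds on $\zeta_t$ follow.
\end{proof}

Let $H_t:=\sum_{u<t}\eta_u$. The following is the analogue of Lemma~\ref{lem:key}.

\begin{lemma}\label{lem:keysgd}
There is a constant $c_2>0$ with the following property. Suppose $\eta_t\le1/d$ for all $t$, and $h:=H_T^{1/3}$ satisfies $h\ge2$ and $\nu_\beta h\le c_2$. Then there is $u<T$ with $H_u\ge h^3/2$ and $\E\,e(W_u)\le C/h$.
\end{lemma}
\begin{proof}
With the constants of Lemma~\ref{lem:step}, let $\Lambda:=(2+C_1)^{1/3}$, $c_2:=c_0/\Lambda$ and $a:=\min\{1,\,c_1/(4\Lambda^2)\}$. Consider a unit with $\rho_0\le ah$. Let $\tau$ be the smaller of $T$ and the first time at which $\rho_t>\Lambda h$. For $t<\tau$ we have $\nu_\beta\rho_t\le c_0$.

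Let $M:=\sum_{t<\tau}(\zeta_t-\E_t\zeta_t)$. Then $\rho_\tau^3\le(1+C_1)h^3+M$, with $\E M=0$ and $\E M^2\le Ch^4$. By the inequalities of Jensen and Chebyshev,
\begin{equation}\label{eq:rho}
\E\rho_\tau\le\Lambda h\qquad\text{and}\qquad\Pr(\rho_\tau>\Lambda h)\le\Pr(M>h^3)\le C/h^2 .
\end{equation}

Next let $S_t:=\sum_{u<t\wedge\tau}\eta_u\Delta_u/\rho_u$. Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:doob}
s_{t\wedge\tau}\ge s_0+c_1S_t+N_t,
\end{equation}
where $N_t$ is a martingale with $N_0=0$ and $\E N_T^2\le C\,\E S_T$. Taking expectations at $t=T$ and using $s_\tau\le\rho_\tau$ and \eqref{eq:rho}, we get $\E S_T\le Ch$. By Doob's inequality, $\max_{t\le T}|N_t|\le ah$ except with probability $C/h$.

So, outside an event of probability $C/h$, we have $\rho_t\le\Lambda h$ and $|N_t|\le ah$ for all $t\le T$, and $\tau=T$. Let $J:=\{t<T:H_t\ge h^3/2\}$. On this good event, for $t\in J$, inequality \eqref{eq:doob} and $\Delta_u\ge1/\rho_u$ give
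\[
s_t\ge-2ah+\frac{c_1h^3}{2\Lambda^2h^2}\ge0 .
\]
Lemma~\ref{lem:geom} then gives $e(w_t)\le C\Delta_t\le Ch\,\Delta_t/\rho_t$. On the bad event we use $e\le2$. Hence
\[
\sum_{t\in J}\eta_t\,\E\,e(w_t)\le Ch\,\E S_T+2h^3\cdot C/h\le Ch^2 .
\]
The units with $\rho_0>ah$ form a fraction at most $C/h$ of all units, so the same bound holds with $e(W_t)$ in place of $e(w_t)$. Finally $\sum_{t\in J}\eta_t\ge h^3/2-1\ge h^3/4$, and the lemma follows.
\end{proof}

For either schedule and any horizon $t$, let $T\le t$ be the largest integer with $\nu_\beta^3H_T\le c_2^3$, and let $h:=H_T^{1/3}$. If $h<2$, then $\nu_\beta+H_t^{-1/3}\ge c$, and the bounds below hold trivially. Otherwise $1/h\le C(\nu_\beta+H_t^{-1/3})$, and Lemma~\ref{lem:keysgd} gives a time $u<t$ with $H_u\ge h^3/2$ and $\E\,e(W_u)\le C/h$. For the constant schedule $H_t=t/d$, so \eqref{eq:markov} proves the first part of the theorem.

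For the second part we show that the population risk barely increases after time $u$. Taking the expectation of \eqref{eq:smooth} shows that $\Rl(f_W)$ is $(C/m)$-smooth in $W$. The SGD step is an unbiased gradient step, and $\E\|w_{j,r+1}-w_{j,r}\|^2\le C\eta_r^2d$ for each unit. Therefore
\[
\E\,\Rl(f_{W_t})-\E\,\Rl(f_{W_u})\le Cd\sum_{r\ge u}\eta_r^2\le C(1+u/d)^{-1/7}\le CH_u^{-1/3}\le C/h,
\]
where we used $H_u\le C(1+u/d)^{3/7}$.

It remains to compare the risk with $e$. By \eqref{eq:split}, the conditional risk of predicting $z$ at $x$ has derivative $(\tanh(z/2)-\E[y\mid x])/2$. This has absolute value at most $1$. For $x\notin\mathcal N$ and $|z|\le A$, its product with $\bary(x)$ is at most $-\kappa_\beta$. Integrating between $f_W(x)$ and $A\bary(x)$ gives
\[
\kappa_\beta A\,e(W)-4A\nu_\beta\le\Rl(f_W)-\Rl(A\bary)\le A\,e(W).
\]
Hence $\E\,e(W_t)\le C(\nu_\beta+1/h)\le C(\nu_\beta+H_t^{-1/3})$. For $t\ge d$ we have $H_t\ge t\eta_t\ge\frac12(t/d)^{3/7}$, and for $t<d$ the claim is trivial. With \eqref{eq:markov}, this completes the proof. \qed

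\section{Omitted proofs from Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:dich}]
In the Yes case, all but at most $N^\varepsilon$ of the $b_i$ lie in a proper subspace of $\R^p$. By Cramer's rule and Hadamard's inequality, these vectors are orthogonal to a nonzero integer vector $w$ with $\|w\|_\infty\le H^p$. Consecutive coordinates of $v$ have ratio $2H^p$, so the last nonzero term of $\ip wv$ is larger in absolute value than the sum of the others. Thus $\ip wv\ne0$, and we choose the sign of $w$ to make it positive. A union bound over $i_1,\dots,i_q$ gives $\Pr(\ip wu\ne0)\le qN^{\varepsilon-1}$.

In the No case, let $w\in\R^p$ be a unit normal of the hyperplane. We claim that $|\ip{w}{b_i}|\ge\tau$ for at least $N^{1-\varepsilon}$ indices. Suppose not. Then the vectors $b_i$ with $|\ip{w}{b_i}|<\tau$ span $\R^p$, since otherwise a nonzero rational vector orthogonal to them would contradict the No case. Choose $p$ of them as the rows of a nonsingular integer matrix $D$. We have $|\det D|\ge1$ and $\|D\|\le\sqrt pH$, so
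\[
\|Dw\|\ge(\sqrt pH)^{-(p-1)}\ge\sqrt p\,\tau .
\]
But every coordinate of $Dw$ has absolute value less than $\tau$. This contradiction proves the claim.

It follows that some $j\le q$ has $|\ip{w}{b_{i_j}}|\ge\tau$, except with probability $(1-N^{-\varepsilon})^q\le e^{-N^\varepsilon}$. Condition on the indices, take such a $j$, and condition on all coefficients other than $r_j$. The $Q$ possible values of $\ip wu$ are at least $\tau$ apart, so at most one of them lies in a given interval of length $\tau/2$. The total probability is at most $e^{-N^\varepsilon}+1/Q\le2^{1-N^\varepsilon}$.
\end{proof}

\end{document}
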